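\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\V}{\mathcal V_\kappa}
\newcommand{\Ek}{\mathcal E_\kappa}

\title{The Generalized Maximum Likelihood Estimator selected by the EM algorithm, and its optimality under non-response and non-identifiability.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $\kappa$ units are approached in each of $n$ strata, and only some of them respond. The joint distribution $G$ of the strata's response probabilities and proportions is not identifiable, and neither is the population's proportion. There are many Generalized Maximum Likelihood Estimators (GMLE), and they disagree. Yet Greenshtein and Ritov found the one computed by the EM algorithm to be nearly unbiased in simulations.

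We prove that the choice made by the algorithm is optimal. For multinomial mixtures, under conditions that involve no smoothness, the limit of EM is as close to $G$, in Kullback--Leibler divergence, as the best polynomial tilt of the starting distribution. The leading constant is one, and the remainder is smaller than every power of $1/\kappa$. When $G$ and the start have the same support, the limit agrees with the maximum entropy GMLE up to that remainder.

For the population's proportion, the GMLE fill an interval of length of order $\rho^{-\kappa}$, with an explicit $\rho>1$. If the log-density of $G$ has smoothness $s$ and $\kappa\le c\log n$, the one selected by EM has an error of order $\kappa^{-s}\rho^{-\kappa}$. This is the minimax rate. It is attained for every $s$, without a penalty or a stopping rule.
\end{abstract}

\section{Introduction}

We study which maximizer of the likelihood the EM algorithm returns when a mixing distribution is not identifiable, and how good that maximizer is.

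The question comes from Greenshtein and Ritov (2019), henceforth GR. In their Scenario i), $\kappa$ units are approached in each of $n$ strata. Stratum $i$ has a response probability $\pi_i$ and a proportion $p_i$, and these pairs are iid from an unknown $G$. The target is $p_G=E_G\,p$. GR estimate it by $p_{\hat G}$, where $\hat G$ is a GMLE in the sense of Kiefer and Wolfowitz (1956).

A stratum has finitely many possible outcomes, and neither $G$ nor $p_G$ is identifiable. GR exhibit two GMLE with different estimates, and they settle the ambiguity by taking the limit of EM from a uniform start. This works unexpectedly well. With a true value of $0.5$, their estimates average $0.502$ and $0.498$ for $\kappa=2$ and $3$.

The phenomenon is reported again in Greenshtein and Ritov (2022), and it is the stated motivation of Greenshtein (2024) and Greenshtein and Ritov (2026). The last paper treats consistency for identifiable functionals, and confidence intervals for the others. An argument that applies to all GMLE, however, cannot give an error of smaller order than the length of the identified interval. To do better one has to locate the limit of the algorithm inside that interval.

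\subsection{The selection made by the algorithm.}

Let $\mu$ be the start, and let $G_\infty$ be the limit of EM when it is given the exact outcome probabilities. Our main result, Theorem \ref{thm:main}, yields
\[
\KL(G\|G_\infty)\ \le\ \inf_{\deg v\le\kappa}\KL(G\|\mu_v)+Ce^{-\kappa^\gamma},
\qquad d\mu_v\propto e^v\,d\mu .
\]
Here $v$ ranges over polynomials in the cell probabilities, and $\gamma>0$. The density of $G$ may have jumps, and it may vanish on open sets. No rule satisfies this inequality with a leading constant below one.

Theorems \ref{thm:sample} and \ref{thm:mean} give the statistical consequences. Suppose that $\pi$ ranges over $[\pi_-,\pi_+]$, and put
\begin{equation}\label{eq:rho}
\rho=\frac{\sqrt{\pi_+}+\sqrt{\pi_-}}{\sqrt{\pi_+}-\sqrt{\pi_-}} .
\end{equation}
For log-densities of H\"older smoothness $s$ and $\kappa\le c\log n$, the worst-case errors in estimating $p_G$ have the following exact orders.

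\begin{center}
\begin{tabular}{|l||c|}
\hline
Estimator & Error\\
\hline\hline
Least favorable choice of GMLE & $\rho^{-\kappa}$\\
GMLE selected by EM & $\kappa^{-s}\rho^{-\kappa}$\\
Best estimator that knows $s$ & $\kappa^{-s}\rho^{-\kappa}$\\
\hline
\end{tabular}
\end{center}

Thus the algorithm makes optimal use of a smoothness that appears nowhere in the likelihood.

\subsection{Related approaches.}

{\bf The limit of EM.} Convergence on a finite grid, and the decrease of $\KL(G\|G_t)$ along the iterates, are due to Csisz\'ar and Tusn\'ady (1984) and Vardi, Shepp and Kaufman (1985). On a continuum, Pouchol and Verdier (2020) show that for interior data the cluster points are maximizers with full support. The related algorithm SMART converges to the maximum entropy solution, while the corresponding question for EM has long been raised; see Byrne (1993, 2005). Hern\'andez (2026, Appendix J) discusses the maximum entropy maximizer for binomial mixtures on a grid. Smoothing by stopping EM early, as in Laird and Louis (1991), is a different mechanism from ours, since here the algorithm runs to convergence.

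\medskip
{\bf Maximum entropy.} Our benchmark is the information projection of Csisz\'ar (1975). Its approximation properties were developed by Barron and Sheu (1991), and exponential families of priors are used by Efron (2016). What we add is that EM, which maximizes no entropy and fits no exponential family, has the same accuracy.

\medskip
{\bf Partial identification.} Identified sets that shrink exponentially with the number of replicates appear in Chernozhukov et al.\ (2013). Bounding such sets by Chebyshev polynomials is a known device; see Wu and Yang (2019) and Davezies, D'Haultf{\oe}uille and Laage (2021). One step of EM gives the posterior averages studied by Arellano and Bonhomme (2009), and Dhaene and Weidner (2023) iterate a linear bias correction. For binomial mixtures, Vinayak et al.\ (2019) obtain a Wasserstein error of order $1/\kappa$, whichever GMLE is used.

\section{Problem formulation and the EM limit.}

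We work with multinomial mixtures in any dimension $d$. Let $\Theta$ be the set of $\theta\in\mathbb R^d$ for which $\theta_1,\dots,\theta_d$ and $\theta_0=1-\sum_{j\ge1}\theta_j$ are non-negative. Given $\theta$, a stratum yields counts $Y=(Y_0,\dots,Y_d)$ with sum $\kappa$ and density
\[
f(y|\theta)=\kappa!\prod_{j=0}^d\frac{\theta_j^{y_j}}{y_j!}.
\]
Write $f_G(y)=\int f(y|\theta)\,dG(\theta)$ and $\eta_G=\int\eta\,dG$. We observe $n$ independent draws from $f_G$, with empirical distribution $\hat q$.

In Scenario i), the number of responders is $K\sim B(\kappa,\pi)$, and given $K$ the number of successes is $X\sim B(K,p)$. This is the case $d=2$, with
\begin{equation}\label{eq:param}
\theta=(\pi p,\ \pi(1-p)),\qquad Y=(\kappa-K,\ X,\ K-X).
\end{equation}

Let $\V$ be the space of real polynomials in $\theta$ of total degree at most $\kappa$. The functions $f(y|\cdot)$ form a basis of $\V$. Hence $f_G=f_{G'}$ if and only if $G$ and $G'$ give the same integral to every member of $\V$. If some distribution has $f_{G'}=\hat q$, the GMLE are exactly the distributions with this property.

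\medskip
{\bf The algorithm.} For an input $q$ and a start $G_0=\mu$, EM is the iteration
\begin{equation}\label{eq:em}
f_t=f_{G_t},\qquad r_t=\frac q{f_t},\qquad D_t(\theta)=E_\theta\,r_t(Y),\qquad dG_{t+1}=D_t\,dG_t .
\end{equation}
Its limit is denoted $G_\infty$ when $q=f_G$, and $\hat G$ when $q=\hat q$. Let $\Omega$ be the support of $\mu$. On samples for which there is no limit, $\hat G$ may be any distribution on $\Omega$.

\medskip
{\bf The benchmark.} For $v\in\V$ let $d\mu_v=e^v\,d\mu/\int e^v\,d\mu$, and define
\[
\Ek(G)=\inf_{v\in\V}\KL(G\|\mu_v).
\]
Let $G^*$ minimize $\KL(G'\|\mu)$ subject to $f_{G'}=f_G$. This is the maximum entropy solution. It exists and is unique when $\KL(G\|\mu)<\infty$, since the constraint set is convex and closed in total variation (Csisz\'ar (1975)).

\medskip
{\bf Difficulty.} The density $g_m=dG_m/d\mu$ satisfies $\log g_m=\sum_{t<m}\log D_t$. Each $D_t$ is in $\V$, but its logarithm is not. The early factors can be far from one, and infinitely many later ones contribute. We shall show that the whole sum nevertheless lies almost below a member of $\V$, with near equality on the support of $G$.

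\medskip
{\bf Notation.} We write $\|\cdot\|$ for the total variation norm, normalized so that Pinsker's inequality reads $\|P-Q\|^2\le2\KL(P\|Q)$. Also,
\[
\dist(\eta,\V)=\inf_{v\in\V}\sup_\Omega|\eta-v| .
\]
The positive constants $c,C$ may change from line to line. They depend only on $d$ and on the constants in the stated assumptions.

\section{Theoretical and asymptotic results.}

\begin{Assumption}\label{as:1}
Let $S$ be the support of $G$. For some $A\ge1$ and $\alpha>0$:
\begin{enumerate}
\item[(a)] $\KL(G\|\mu)\le A$;
\item[(b)] $\theta_j\ge1/A$ for all $\theta\in S$ and $j=0,\dots,d$;
\item[(c)] $G\{\theta':|\theta'-\theta|\le\epsilon\}\ge\epsilon^\alpha/A$ for all $\theta\in S$ and $0<\epsilon\le1$.
\end{enumerate}
\end{Assumption}

Only (a) concerns the start. Condition (c) holds, for example, for a density that is bounded below on a finite union of rectangles and is zero elsewhere. It also holds for every finitely supported $G$.

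\subsection{An oracle inequality for the limit.}

Put $\gamma=1/(4\alpha+5)$, and let $\delta_\kappa$ stand for $C\exp(-\kappa^\gamma)$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:1} hold, and let $q=f_G$. For every $\kappa\ge1$, the iterates \eqref{eq:em} converge in total variation to a distribution $G_\infty$ with $f_{G_\infty}=q$, and:
\begin{enumerate}
\item[(i)] Every distribution $G'$ on $S$ with $f_{G'}=q$ satisfies
\[
\KL(G'\|G_\infty)+\KL(G_\infty\|\mu)\le\KL(G'\|\mu)+\delta_\kappa .
\]
\item[(ii)] $\KL(G\|G_\infty)\le\Ek(G)+\delta_\kappa$.
\item[(iii)] If $\mu(S)=1$, then $\KL(G^*\|G_\infty)\le\delta_\kappa$.
\end{enumerate}
\end{theorem}

We need four lemmas. The first three are under the conditions of the theorem. By (a) and (b), all the $q(y)$ and $f_t(y)$ are positive, so every $D_t$ is positive on $\Theta$. Put
\[
\ell_t=\KL(q\|f_t),\qquad
\Delta_t=\int\log D_t\,dG=\KL(G\|G_t)-\KL(G\|G_{t+1}).
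\]
The inequalities in the first lemma are classical. Its convergence argument resembles the one of Hanke, Neubauer and Scherzer (1995) for the Landweber iteration.

\begin{lemma}\label{lem:basic}
We have $0\le\ell_t\le\Delta_t$, $\sum_t\Delta_t\le A$ and $\KL(G\|G_t)\le A$. The iterates converge in total variation to a limit with $f_{G_\infty}=q$. Moreover,
\begin{equation}\label{eq:cross}
\sum_{t<m}\Bigl|\sum_y(r_t(y)-1)(f_m(y)-q(y))\Bigr|\to0\qquad(m\to\infty).
\end{equation}
\end{lemma}

\begin{proof}
Jensen's inequality gives $\Delta_t\ge\int E_\theta\log r_t\,dG=\ell_t$. The other two inequalities follow by telescoping. EM increases the likelihood (Dempster, Laird and Rubin (1977)), so $\ell_t$ is non-increasing. Being summable, it satisfies $m\ell_m\to0$.

Since $\|f_t-q\|\le\sqrt{2\ell_t}\to0$, the number $\beta=\inf_{t,y}f_t(y)$ is positive, and $|r_t-1|\le\sqrt{2\ell_t}/\beta$. This $\beta$ depends on $\kappa$, and is used only for passing to the limit. For $k<m$,
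\[
\KL(G_m\|G_k)\le\sum_{t=k}^{m-1}\int(D_t-1)\,dG_m
=\sum_{t=k}^{m-1}\sum_y(r_t-1)(f_m-f_t)\le\frac4\beta\sum_{t\ge k}\ell_t .
\]
By Pinsker's inequality the sequence is Cauchy. Finally, the sum in \eqref{eq:cross} is at most $2\beta^{-1}\sum_{t<m}\sqrt{\ell_t\ell_m}\le2\beta^{-1}\sqrt{Am\ell_m}$.
\end{proof}

Next we turn the bound on $\sum_t\Delta_t$ into bounds that hold at every point of $S$. Define
\[
H_t(\theta)=E_\theta\bigl(\sqrt{r_t(Y)}-1\bigr)^2,\qquad \bar H_t=\max_{\theta\in S}H_t(\theta).
\]

\begin{lemma}\label{lem:real}
There is $\Lambda=C\kappa^{\alpha/(\alpha+1)}\ge1$ such that, for all $t$, $r_t\le e^\Lambda$ everywhere and $D_t\ge e^{-\Lambda}$ on $S$. Also,
\begin{equation}\label{eq:sum}
\sum_{t\ge0}\min(1,\bar H_t)\le C\kappa^\alpha .
\end{equation}
\end{lemma}

\begin{proof}
By (b),
\begin{equation}\label{eq:harnack}
f(y|\theta')\ge e^{-C\kappa|\theta-\theta'|}f(y|\theta),\qquad\theta,\theta'\in S .
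\end{equation}

{\it The upper bound.} Fix $y$, and let $\theta$ maximize $f(y|\cdot)$ on $S$, so that $f(y|\theta)\ge q(y)$. Let $J$ be the part of $S$ within distance $\epsilon$ of $\theta$. By \eqref{eq:harnack}, $f_t(y)\ge e^{-C\kappa\epsilon}q(y)G_t(J)$. Data processing gives
\[
A\ge\KL(G\|G_t)\ge G(J)\log\frac1{G_t(J)}-\log2 ,
\]
so (c) implies $G_t(J)\ge\exp(-C\epsilon^{-\alpha})$. Take $\epsilon=\kappa^{-1/(\alpha+1)}$.

{\it The lower bound.} For any $\theta\in S$, apply \eqref{eq:harnack} and (c) with $\epsilon=1/\kappa$. This gives $r_t(y)\ge q(y)\ge c\kappa^{-\alpha}f(y|\theta)$. There are at most $(\kappa+1)^d$ outcomes, and hence
\[
D_t(\theta)\ge c\kappa^{-\alpha}\sum_yf(y|\theta)^2\ge c\kappa^{-\alpha}(\kappa+1)^{-d}\ge e^{-\Lambda},
\]
provided the constant in $\Lambda$ is large enough.

{\it The sum.} Let $\tilde r=\min(r_t,3)$ and $R(\theta)=E_\theta(r_t-\tilde r)$. Then
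\[
H_t(\theta)\le E_\theta(\sqrt{\tilde r}-1)^2+R(\theta).
\]
For the first term, note that $r_t(\sqrt{\tilde r}-1)^2\le3(\sqrt{r_t}-1)^2$. Thus its integral under $G$ is
\[
\sum_yq\,(\sqrt{\tilde r}-1)^2\le3\sum_y(\sqrt q-\sqrt{f_t})^2\le3\ell_t .
\]
For the second term, $D_t\ge(E_\theta\tilde r)(1+R/3)$. By Jensen's inequality,
\[
\Delta_t\ge\sum_yq\log\tilde r+\int\log(1+R/3)\,dG .
\]
Now $\sum_yq\log\tilde r=\sum_yf_t\,(r_t\log\tilde r-r_t+1)$, and each summand is non-negative, because $\log3>1$. Combining the two terms,
\[
\int\log(1+H_t/3)\,dG\le\ell_t+\Delta_t\le2\Delta_t .
\]
By \eqref{eq:harnack}, $H_t\ge c\bar H_t$ on the part of $S$ within $1/\kappa$ of a maximizer of $H_t$. So (c) gives $\log(1+c\bar H_t)\le2A\kappa^\alpha\Delta_t$, and therefore $\min(1,\bar H_t)\le C\kappa^\alpha\Delta_t$. Sum over $t$.
\end{proof}

The polynomials $D_t$ are defined on $\mathbb C^d$. The next lemma shows that they have no zeros in a common neighborhood of $S$, whose width is of larger order than $1/\kappa$.

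\begin{lemma}\label{lem:complex}
Let $\tau=c_0(\kappa\Lambda)^{-1/2}$ for a small enough constant $c_0\in(0,1]$, and let $U$ be the set of $z\in\mathbb C^d$ at distance less than $\tau$ from $S$. For all $t$ and all $z\in U$,
\[
\mathrm{Re}\,D_t(z)>0,\qquad|\log D_t(z)|\le\Lambda+1,\qquad
|D_t(z)-1|^2\le14\,\bar H_t(1+\bar H_t).
\]
\end{lemma}

\begin{proof}
Write $z=\theta+\zeta$ with $\theta\in S$ and $|\zeta|<\tau$, and put $\zeta_0=-\sum_{j\ge1}\zeta_j$. Let
\[
L(y)=\frac{f(y|z)}{f(y|\theta)}=\prod_{j=0}^d\Bigl(1+\frac{\zeta_j}{\theta_j}\Bigr)^{y_j},
\qquad Z(y)=\frac{\max_j|y_j-\kappa\theta_j|}{\sqrt{\kappa\Lambda}} .
\]
Since $\sum_{j=0}^d\zeta_j=0$, expanding the logarithms gives
\[
L=\exp\Bigl\{\sum_{j=0}^d(y_j-\kappa\theta_j)\frac{\zeta_j}{\theta_j}+O(\kappa\tau^2)\Bigr\},
\qquad\text{so}\qquad |L-1|\le e^{Cc_0(Z+1)}-1 .
\]
Let $w$ be any probability vector with $w\le e^{2\Lambda}f(\cdot|\theta)$. By Hoeffding's inequality, for $x\ge1$,
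\[
P_w(Z>x)\le2(d+1)e^{2\Lambda(1-x^2)}\le2(d+1)e^{2(1-x^2)} .
\]
We can therefore fix $c_0$ so that $E_w|L-1|^2\le1/4$ for all such $w$. In particular, $E_w|L|^2\le9/4$.

By Lemma \ref{lem:real}, one admissible choice is $w=f(\cdot|\theta)r_t/D_t(\theta)$. For it, $D_t(z)=D_t(\theta)E_wL$, and so $|D_t(z)/D_t(\theta)-1|\le1/2$. As $|\log D_t(\theta)|\le\Lambda$, the first two assertions follow.

Another admissible choice is $w=f(\cdot|\theta)$. Since $E_\theta L=1$, we have $D_t(z)-1=E_\theta[L(r_t-1)]$. By Cauchy--Schwarz and the two choices of $w$,
\[
|D_t(z)-1|^2\le H_t(\theta)\cdot2E_\theta\bigl[|L|^2(r_t+1)\bigr]\le\tfrac92H_t(\theta)\bigl(D_t(\theta)+1\bigr).
\]
It remains to use $D_t(\theta)\le2+2H_t(\theta)$.
\end{proof}

The last lemma is a standard type of approximation bound.

\begin{lemma}\label{lem:approx}
Let $0<\sigma\le1$. Let $F$ be a smooth real function supported in $[-2,2]^d$, with $|\partial_j^kF|\le(k!)^2\sigma^{-k}$ for all $j$ and all $k\ge0$. Then some $v\in\V$ satisfies
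\[
\sup_\Theta|F-v|\le C\sigma^{-d}e^{-c\sqrt{\kappa\sigma}} .
\]
\end{lemma}

\begin{proof}
Integrating by parts $k=\lfloor\frac12\sqrt{\sigma|\xi|_\infty}\rfloor$ times gives $|\widehat F(\xi)|\le Ce^{-c\sqrt{\sigma|\xi|}}$. In the Fourier inversion formula, the range $|\xi|>\kappa/10$ thus contributes at most the stated bound. On the remaining range replace $e^{i\xi\cdot\theta}$ by its Taylor polynomial of degree $\kappa$. For $\theta\in\Theta$ the error is at most $|\xi|^{\kappa+1}/(\kappa+1)!\le e^{-\kappa}$, while $\int|\widehat F|\le C\sigma^{-d}$. Take the real part of the resulting polynomial.
\end{proof}

We apply it with the usual mollifier $\omega(x)\propto\exp\{-1/(1-|x|^2)\}$ on the unit ball, normalized to have integral one. It satisfies $\int|\partial_j^k\omega|\le C^k(k!)^2$. Write $\omega_\sigma=\sigma^{-d}\omega(\cdot/\sigma)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
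Convergence was shown in Lemma \ref{lem:basic}.

{\it Step 1: a majorant of $\log g_m$.} Let $I=\{t:\bar H_t>1/100\}$. By \eqref{eq:sum}, both $|I|$ and $\sum_{t\notin I}\bar H_t$ are at most $C\kappa^\alpha$. Put $\phi(x)=x-1-\log x$. For $t\notin I$, Lemma \ref{lem:complex} gives $|D_t-1|\le1/2$ on $U$, and so $|\phi(D_t)|\le|D_t-1|^2\le C\bar H_t$ there. Consequently the functions
\[
\Phi_m=\sum_{t<m,\ t\in I}(\log D_t-\Lambda)-\sum_{t<m,\ t\notin I}\phi(D_t)
\]
converge uniformly on $U$ to a holomorphic function $\Phi$, with $|\Phi|\le C\kappa^\alpha\Lambda$.

Let $\chi$ be the convolution of $\omega_{\tau/4}$ with the indicator of the real $\tau/4$-neighborhood of $S$. Then $0\le\chi\le1$, $\chi=1$ on $S$, and $\chi=0$ at distance more than $\tau/2$ from $S$. Products with $\chi$ are taken to be zero outside $U$. On $\Theta$ we have $\log D_t\le\Lambda$ and $\phi(D_t)\ge0$. Therefore
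\[
\log D_t\le\Lambda+\chi\,(\log D_t-\Lambda),\qquad
\log D_t\le D_t-1-\chi\,\phi(D_t),
\]
with equality on $S$ in both cases. Use the first bound for $t\in I$ and the second for $t\notin I$. For every $m$ larger than all the elements of $I$, we obtain
\begin{equation}\label{eq:major}
\log g_m\le v_m+\chi\Phi_m\ \text{ on }\Theta,\qquad\text{with equality on }S,
\end{equation}
where $v_m=|I|\Lambda+\sum_{t<m,\,t\notin I}(D_t-1)$.

{\it Step 2: the majorant is almost a polynomial.} By Cauchy's estimates on the support of $\chi$ and Leibniz's rule,
\[
|\partial_j^k(\chi\Phi)|\le(C/\tau)^k(k!)^2\sup_U|\Phi| .
\]
Note that $\kappa\tau=c\,\kappa^{1/(2\alpha+2)}$. Lemma \ref{lem:approx}, with $\sigma=c\tau$, gives $v\in\V$ such that
\begin{equation}\label{eq:almost}
\sup_\Theta|\chi\Phi-v|\le C\kappa^{\alpha+1+d}\exp\bigl(-c\kappa^{1/(4\alpha+4)}\bigr)\le\delta_\kappa/2 .
\end{equation}

{\it Step 3: proof of (i).} We may assume that $\KL(G'\|\mu)<\infty$. Since $G'(S)=1$, \eqref{eq:major} gives
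\begin{align*}
\KL(G'\|G_m)+\KL(G_m\|\mu)-\KL(G'\|\mu)
&=\int\log g_m\,d(G_m-G')\\
&\le\int(v_m+\chi\Phi_m)\,d(G_m-G').
\end{align*}
Let $m\to\infty$. The integral of $v_m$ tends to zero by \eqref{eq:cross}. The integral of $\chi\Phi_m$ tends to
\[
\int\chi\Phi\,d(G_\infty-G')=\int(\chi\Phi-v)\,d(G_\infty-G')\le\delta_\kappa ,
\]
by $f_{G_\infty}=f_{G'}$ and \eqref{eq:almost}. Lower semicontinuity of the divergence proves (i).

{\it Step 4: proof of (ii) and (iii).} For any $v\in\V$, the function $\log(d\mu_v/d\mu)$ is in $\V$. Hence
\[
\KL(G_\infty\|\mu)\ge\int\log\frac{d\mu_v}{d\mu}\,dG_\infty
=\int\log\frac{d\mu_v}{d\mu}\,dG=\KL(G\|\mu)-\KL(G\|\mu_v).
\]
Together with (i) for $G'=G$, this gives (ii). If $\mu(S)=1$ we may take $G'=G^*$ in (i). Then (iii) follows, since $\KL(G_\infty\|\mu)\ge\KL(G^*\|\mu)$.
\end{proof}

\begin{corollary}\label{cor:product}
Under Assumption \ref{as:1}, every bounded measurable $\eta$ satisfies
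\[
|\eta_{G_\infty}-\eta_G|\le\dist(\eta,\V)\,\sqrt{2\Ek(G)+\delta_\kappa}.
\]
\end{corollary}

\begin{proof}
For $v\in\V$ the left side equals $|\int(\eta-v)\,d(G_\infty-G)|$. Apply Pinsker's inequality and part (ii).
\end{proof}

For continuous $\eta$, the longest identified interval has length $2\,\dist(\eta,\V)$, by the duality between moment matching and best approximation (Lepski, Nemirovski and Spokoiny (1999)). The first factor in the corollary is thus shared by all GMLE. The second is the gain due to the algorithm.

\subsection{Sampling error.}

\begin{Assumption}\label{as:2}
On some cube of side $1/A$, $G$ dominates $1/A$ times Lebesgue measure.
\end{Assumption}

\begin{theorem}\label{thm:sample}
Let Assumptions \ref{as:1} and \ref{as:2} hold.
\begin{enumerate}
\item[(i)] There is a random variable $W\ge0$, with $EW\le C^\kappa n^{-1/2}$, such that EM converges in total variation to a GMLE whenever $W\le1/2$. For every sample and every measurable $\eta$ with $|\eta|\le1$,
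\[
|\eta_{\hat G}-\eta_G|\le2\,\dist(\eta,\V)\sqrt{\Ek(G)+\delta_\kappa}+4W .
\]
In particular, $\|\hat G-G\|\le2\sqrt{\Ek(G)+\delta_\kappa}+4W$.
\item[(ii)] For fixed $\kappa$ and bounded $\eta$, $\sqrt n\,(\eta_{\hat G}-\eta_{G_\infty})$ converges in law to a centered, possibly degenerate, normal distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We represent $\hat q$ exactly by a small perturbation of $G$. Consider the Gram matrix $\Gamma(y,y')=\int f(y|\theta)f(y'|\theta)\,dG$.

Its smallest eigenvalue is at least $C^{-\kappa}$. Indeed, expand $v\in\V$ in products of Legendre polynomials on the cube of Assumption \ref{as:2}. This shows that its monomial coefficients are at most $C^\kappa\|v\|_{L^2(G)}$. Each monomial of degree at most $\kappa$ is the probability of a specified sequence of initial trials. By sufficiency, it equals $E_\theta b(Y)$ for some $b$ with $0\le b\le1$. So the coefficient vector of $v$ in the basis $f(y|\cdot)$ also has length at most $C^\kappa\|v\|_{L^2(G)}$, as required.

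Let $a=\Gamma^{-1}(\hat q-f_G)$, $u=\sum_ya(y)f(y|\cdot)$ and $W=\sup_\Theta|u|$. Then $W\le|a|$. The Euclidean norm of $\hat q-f_G$ has mean at most $n^{-1/2}$, so $EW\le C^\kappa n^{-1/2}$. If $W>1/2$ the asserted inequality is trivial. Assume that $W\le1/2$. Then $d\tilde G=(1+u)\,dG$ defines a probability distribution with $f_{\tilde G}=\hat q$.

Take $v\in\V$ and let $k=\KL(G\|\mu_v)$. The negative part of $\log(dG/d\mu_v)$ has $G$-integral at most $\|G-\mu_v\|/2$. Hence $\int|\log(dG/d\mu_v)|\,dG\le k+\sqrt{2k}$, and
\begin{align*}
\KL(\tilde G\|\mu_v)&=\KL(\tilde G\|G)+\int(1+u)\log\frac{dG}{d\mu_v}\,dG\\
&\le W^2+k+W(k+\sqrt{2k})\le2k+2W^2 .
\end{align*}
Taking $v=0$ shows that $\tilde G$ satisfies Assumption \ref{as:1} with $3A$ in place of $A$. Minimizing over $v$ gives $\Ek(\tilde G)\le2\Ek(G)+2W^2$.

By Theorem \ref{thm:main} for $\tilde G$, the iterates converge and $f_{\hat G}=\hat q$. By Corollary \ref{cor:product},
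\[
|\eta_{\hat G}-\eta_{\tilde G}|\le\dist(\eta,\V)\bigl(2\sqrt{\Ek(G)+\delta_\kappa}+2W\bigr).
\]
Finally, $\dist(\eta,\V)\le1$ and $|\eta_{\tilde G}-\eta_G|\le W$.

(ii) By the delta method, it suffices to show that the limit of EM is an analytic function of its input $q'$ near $q=f_G$. Allow $q'$ and $g\in L^1(\mu)$ to be complex. Write $f_g(y)=\int f(y|\theta)g\,d\mu$ and $b=q'-f_g$. One step of EM sends $g$ and $b$ to
\[
g^+=g+g\sum_yf(y|\cdot)\frac{b(y)}{f_g(y)},\qquad b^+=b-M_gb,
\]
where $M_g(y',y)=\int f(y'|\theta)f(y|\theta)g\,d\mu/f_g(y)$.

At $g_\infty=dG_\infty/d\mu$ this matrix is column-stochastic and self-adjoint in $\ell^2(1/q)$. It is positive definite, since $\Gamma$ is, and since $G\ll G_\infty$ by Theorem \ref{thm:main}. Its eigenvalues therefore lie in $(0,1]$.

By continuity, for $g$ in a ball around $g_\infty$, a step contracts the $\ell^2(1/q)$ norm of $b$ by a fixed factor less than one. It moves $g$ by at most a fixed multiple of that norm. So, for initial pairs $(g,q')$ in a small neighborhood of $(g_\infty,q)$, the iterates stay in the ball and converge uniformly. Their limit is holomorphic in $(g,q')$. For a fixed large $m$, the $m$th iterate from $\mu$ is holomorphic in $q'$ near $q$, and it gives an initial pair in that neighborhood. Compose the two maps.
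\end{proof}

\subsection{Scenario i): the population's proportion.}

We now use the coordinates $(\pi,p)$. Let
\[
\Omega=[\pi_-,\pi_+]\times[p_-,p_+]\subset(0,1)^2
\]
be a non-degenerate rectangle, let $\mu$ be uniform on it, and let $\rho$ be given by \eqref{eq:rho}. For $s,B>0$, let $\mathcal G$ be the class of distributions $dG=g\,d\mu$ with $\|\log g\|_{C^s(\Omega)}\le B$. Here $C^s$ is the H\"older space, with a Lipschitz derivative of order $s-1$ when $s$ is an integer. The constants below may depend on $\Omega$, $s$ and $B$. The estimator $\hat G$ does not depend on $s$ or $B$.

\begin{theorem}\label{thm:mean}
There are $c,C>0$ such that the following hold whenever $1\le\kappa\le c\log n$.
\begin{enumerate}
\item[(i)] With the infimum taken over all estimators,
\[
c\,\kappa^{-s}\rho^{-\kappa}\le\inf_{\tilde p}\sup_{G\in\mathcal G}E|\tilde p-p_G|
\le\sup_{G\in\mathcal G}E|p_{\hat G}-p_G|\le C\kappa^{-s}\rho^{-\kappa}.
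\]
\item[(ii)] The same inequalities hold for estimating $G$ in total variation, with the rate $\kappa^{-s}$.
\item[(iii)] For each $G\in\mathcal G$, with probability at least $1-n^{-1/4}$, the estimates of $p_G$ given by all the GMLE on $\Omega$ form an interval of length between $c\rho^{-\kappa}$ and $4\rho^{-\kappa}$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it Upper bounds.} The map \eqref{eq:param} is a smooth diffeomorphism near $\Omega$. Hence Assumptions \ref{as:1} and \ref{as:2} hold uniformly over $\mathcal G$, with $\alpha=2$.

Extend $\log g$ from $\Omega$ to a $C^s$ function of $\theta\in[0,1]^2$, with norm at most $C$. By Jackson's theorem, such a function is within $C\kappa^{-s}$ of some $v\in\V$ in the supremum norm; see Timan (1963). With $F=v-\log g$, Hoeffding's lemma gives
\begin{equation}\label{eq:jackson}
\Ek(G)\le\KL(G\|\mu_v)=\log E_G\,e^{F-E_GF}\le\tfrac12\sup_\Omega F^2\le C\kappa^{-2s}.
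\end{equation}

Let $T_k$ denote the Chebyshev polynomials. Put
\[
x(\pi)=\frac{\pi_++\pi_--2\pi}{\pi_+-\pi_-},\qquad x_0=x(0),
\]
so that $\rho=x_0+\sqrt{x_0^2-1}$. The polynomial $1-T_\kappa(x(\pi))/T_\kappa(x_0)$ is divisible by $\pi$. Since $p\pi=\theta_1$ and $\pi=\theta_1+\theta_2$, its product with $p$ is in $\V$. Therefore
\begin{equation}\label{eq:cheb}
\dist(p,\V)\le1/T_\kappa(x_0)\le2\rho^{-\kappa}.
\end{equation}
If $c$ is small enough, $\kappa\le c\log n$ implies $2EW\le n^{-1/4}\le\kappa^{-s}\rho^{-\kappa}$. The upper bounds in (i) and (ii) now follow from Theorem \ref{thm:sample}, \eqref{eq:jackson} and \eqref{eq:cheb}.

{\it A direction that the data cannot detect.} Let $j=\lceil s\rceil$, $N=\kappa+2j+2$ and $\bar p=(p_-+p_+)/2$. Define
\[
\psi(x)=(1-x^2)^{j+1/2}\,T_N(x),\qquad h(\pi,p)=(p-\bar p)\,\frac{\psi(x(\pi))}{\pi}.
\]
We claim that
\begin{equation}\label{eq:h}
\sup_\Omega|h|\le C,\quad\|h\|_{C^s}\le C\kappa^s,\quad
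\int vh\,d\mu=0\ \ (v\in\V),\quad\Bigl|\int ph\,d\mu\Bigr|\ge c\rho^{-\kappa}.
\end{equation}

With $x=\cos\varphi$ we have $\psi=\sin^{2j+1}\varphi\,\cos N\varphi$. Each derivative in $x$ lowers the power of $\sin\varphi$ by at most two, and introduces at most one factor $N$. So $|\psi^{(k)}|\le CN^k$ for $k\le j$, and the first two claims follow by interpolation.

By the orthogonality of $T_N$, $\int_{-1}^1\psi P\,dx=0$ for every polynomial $P$ of degree less than $\kappa$. A member of $\V$ has the form $b_0+\sum_{k=1}^\kappa\pi^kb_k(p)$, with $b_0$ constant. After multiplication by $h$, the constant term integrates to zero in $p$, and the others integrate to zero in $\pi$. This proves the third claim.

Since $\pi$ is proportional to $x_0-x$, the integral $\int ph\,d\mu$ is a fixed positive multiple of
\[
\int_{-1}^1\frac{(1-x^2)^{j+1}}{x_0-x}\,\frac{T_N(x)\,dx}{\sqrt{1-x^2}}
=(1-x_0^2)^{j+1}\int_{-1}^1\frac1{x_0-x}\,\frac{T_N(x)\,dx}{\sqrt{1-x^2}} .
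\]
The equality holds because $\{(1-x^2)^{j+1}-(1-x_0^2)^{j+1}\}/(x_0-x)$ is a polynomial of degree less than $N$. The expansion
\[
\frac1{x_0-x}=\frac1{\sqrt{x_0^2-1}}\Bigl(1+2\sum_{k\ge1}\rho^{-k}T_k(x)\Bigr)
\]
shows that the last integral is a fixed positive multiple of $\rho^{-N}$. This completes the proof of \eqref{eq:h}.

{\it Lower bounds.} For a small fixed $\epsilon>0$, both distributions $(1\pm\epsilon\kappa^{-s}h)\mu$ are in $\mathcal G$. They give the data the same law, and their values of $p_G$ differ by at least $c\kappa^{-s}\rho^{-\kappa}$. By \eqref{eq:cheb}, their distance in total variation is then at least $c\kappa^{-s}$. The triangle inequality gives the lower bounds in (i) and (ii), for every $n$.

{\it The set of all GMLE.} The event $W\le1/2$ has probability at least $1-n^{-1/4}$. On it, the GMLE are the distributions that reproduce $\hat q$. They form a convex set, and by \eqref{eq:cheb} their estimates differ by at most $4\rho^{-\kappa}$. The distribution $\tilde G$ from the proof of Theorem \ref{thm:sample} has density at least $e^{-B}/2$. So, for a small fixed $\epsilon$, both $\tilde G+\epsilon h\mu$ and $\tilde G-\epsilon h\mu$ are GMLE. By \eqref{eq:h} their estimates differ by at least $c\rho^{-\kappa}$.
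\end{proof}

{\bf Remark: the leading constant.} The constant one in Theorem \ref{thm:main}(ii) is the best possible for any rule that maps $f_G$ to a distribution. Take $G_\pm=(1\pm\epsilon h)\mu$ with a small fixed $\epsilon$. Since $f_{G_\pm}=f_\mu$, we have $\KL(G_\pm\|\mu_v)=\KL(G_\pm\|\mu)+\KL(\mu\|\mu_v)$, and so $\Ek(G_\pm)=\KL(G_\pm\|\mu)$. These two numbers are equal, by reflection of $p$ about $\bar p$. They stay bounded away from zero as $\kappa$ grows, by \eqref{eq:cheb}, \eqref{eq:h} and Pinsker's inequality. A rule returns the same $G'$ in both cases, and
\[
\tfrac12\KL(G_+\|G')+\tfrac12\KL(G_-\|G')=\Ek(G_\pm)+\KL(\mu\|G')\ge\Ek(G_\pm).
\]

The gain does not require a smooth or a positive density. We show this for the design whose simulation results were quoted in the Introduction.

\begin{example}
Let $G$ be the equal mixture of the uniform distributions on $[0.1,0.6]^2$ and $[0.4,0.9]^2$, and let $\mu$ be uniform on $[0.1,0.9]^2$. Then $\rho=2$, and both assumptions hold. The density $g$ is bounded below on $[0.1,0.9]\times[0.4,0.6]$. Using the function $h$ of this smaller rectangle, together with \eqref{eq:cheb}, shows that the identified interval for $p_G$ has length of exact order $2^{-\kappa}$.

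For large $\kappa$, view $F=\log(g+1/\kappa)$ as a function of $\theta$, extended by zero. Let $\sigma=C_1(\log\kappa)^2/\kappa$ with $C_1$ large. Since $|F|\le C\log\kappa$, Lemma \ref{lem:approx} gives $v\in\V$ within $1/\kappa$ of $F*\omega_\sigma$. The function $F*\omega_\sigma$ is bounded above by a constant, and it equals $F$ outside a set of $\mu$-measure $O(\sigma)$. Thus
\[
\Ek(G)\le\int(\log g-v)\,dG+\log\int e^v\,d\mu\le C\sigma\log\kappa .
\]
Corollary \ref{cor:product} yields
\[
|p_{G_\infty}-p_G|\le C\,2^{-\kappa}\,\kappa^{-1/2}(\log\kappa)^{3/2}.
\]
The asymptotic bias of EM is therefore a vanishing fraction of the length of the identified interval.
\end{example}

\section{Generalizations and limitations.}

{\bf Other designs.} Theorems \ref{thm:main} and \ref{thm:sample} hold for any number of cells. They cover a response with several categories. They also cover two treatments with a binary outcome, where $d=3$ and the average treatment effect is the mean of
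\[
\eta(\theta)=\frac{\theta_1}{\theta_1+\theta_2}-\frac{\theta_3}{\theta_3+\theta_0}.
\]
Theorem \ref{thm:main} does not require $G$ or $\mu$ to have a Lebesgue density. It applies when the cell probabilities lie on a known curve or surface, as in a static discrete choice panel with known common parameters. It also applies to a start on a grid, provided that some distribution on the grid satisfies Assumption \ref{as:1} and reproduces the input.

\medskip
{\bf Limitations.} Our constants are not explicit. The results give the order of the bias as $\kappa$ grows, and not its numerical value at $\kappa=2$ or $3$. Theorem \ref{thm:mean} assumes that the start has the correct range $\Omega$. Its restriction $\kappa\le c\log n$ ensures that, with high probability, the likelihood has many maximizers to select from. We have not treated supports that reach the boundary of the simplex, and we have not optimized the exponent $\gamma$.

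\bigskip

{\bf \Large References:}

\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.4em}}
\item Arellano, M. and Bonhomme, S. (2009). Robust priors in nonlinear panel data models. {\it Econometrica} {\bf 77}, 489--536.
\item Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. {\it Ann. Statist.} {\bf 19}, 1347--1369.
\item Byrne, C. L. (1993). Iterative image reconstruction algorithms based on cross-entropy minimization. {\it IEEE Trans. Image Process.} {\bf 2}, 96--103.
\item Byrne, C. L. (2005). Iterative algorithms in tomography. Manuscript, University of Massachusetts Lowell.
\item Chernozhukov, V., Fern\'andez-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. {\it Econometrica} {\bf 81}, 535--580.
\item Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. {\it Ann. Probab.} {\bf 3}, 146--158.
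\item Csisz\'ar, I. and Tusn\'ady, G. (1984). Information geometry and alternating minimization procedures. {\it Statist. Decisions}, Supplement 1, 205--237.
\item Davezies, L., D'Haultf{\oe}uille, X. and Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.
\item Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. {\it J. Roy. Statist. Soc. B} {\bf 39}, 1--38.
\item Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. {\it SERIEs} {\bf 14}, 379--416.
\item Efron, B. (2016). Empirical Bayes deconvolution estimates. {\it Biometrika} {\bf 103}, 1--20.
\item Greenshtein, E. (2024). Consistent empirical Bayes estimation of the mean of a mixing distribution without identifiability assumption. With applications to treatment of non-response. arXiv:2405.05656.
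\item Greenshtein, E. and Ritov, Y. (2019). Generalized maximum likelihood estimators and their applications to stratified sampling and post-stratification with many unobserved strata. arXiv:1909.09336.
\item Greenshtein, E. and Ritov, Y. (2022). Generalized maximum likelihood estimation of the mean of parameters of mixtures. With applications to sampling and to observational studies. {\it Electron. J. Stat.} {\bf 16}, 5934--5954.
\item Greenshtein, E. and Ritov, Y. (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.
\item Hanke, M., Neubauer, A. and Scherzer, O. (1995). A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. {\it Numer. Math.} {\bf 72}, 21--37.
\item Hern\'andez, D. G. (2026). When is simple target encoding optimal? Moment exactness for sparse categorical features, and the limits of estimating their information. arXiv:2611.37578.
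\item Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. {\it Ann. Math. Statist.} {\bf 27}, 887--906.
\item Laird, N. M. and Louis, T. A. (1991). Smoothing the non-parametric estimate of a prior distribution by roughening: a computational study. {\it Comput. Statist. Data Anal.} {\bf 12}, 27--37.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields} {\bf 113}, 221--253.
\item Pouchol, C. and Verdier, O. (2020). The ML-EM algorithm in continuum: sparse measure solutions. {\it Inverse Problems} {\bf 36}, 035013.
\item Timan, A. F. (1963). {\it Theory of Approximation of Functions of a Real Variable.} Pergamon Press.
\item Vardi, Y., Shepp, L. A. and Kaufman, L. (1985). A statistical model for positron emission tomography. {\it JASA} {\bf 80}, 8--20.
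\item Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. {\it Proceedings of the 36th International Conference on Machine Learning.}
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\it Ann. Statist.} {\bf 47}, 857--883.
\end{list}

\end{document}
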